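\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[text={7.0in,9.5in},centering]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{re}{Remark}[section]
\newtheorem{ass}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Decoupling the Two-Strategy Stochastic Replicator Dynamics with Random Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-strategy replicator dynamic is considered with Gaussian noise and with bounded Poissonian shocks of finite intensity, which strike both subpopulations simultaneously. We show that, after a change of time, its frequencies have the law of the relative sizes of two \emph{independent} self-similar Markov processes. When both invasion rates are negative, the fixation probability is therefore an exact comparison of two independent exponential functionals of L\'evy processes. As a function of the initial state, it determines the dynamic up to the unit of time. When both invasion rates are positive, the invariant measure is the law of the relative size of two independent logistic populations. In each of these two cases, if Gaussian noise is present, the exact exponential rate of fixation or of Wasserstein convergence is given by a max--min formula.
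\end{abstract}

\smallskip
Coordination game; exponential functional; fixation probability; invariant measure; jump stochastic differential equation; Lamperti transformation; rate of convergence

\smallskip
92D15; 91A22; 60H10; 60G51; 60G18

\section{Introduction}
Let $A=(a_{ij})$ be the payoff matrix of a symmetric game with pure strategies $S_1$ and $S_2$. Write $r_i(t)$ for the size of the subpopulation using $S_i$, and $s_i(t)=r_i(t)/\big(r_1(t)+r_2(t)\big)$ for its frequency. Vlasic \cite{V12} proposed the growth model
\begin{equation}\label{model}
dr_i(t)=r_i(t-)\left(\big(A\mathbf{s}(t-)\big)_i\,dt+\sigma_i\,dW_i(t)+\int_{\R}h_i(\eta)\,\tilde N(dt,d\eta)\right).
\end{equation}
Here $W_1$ and $W_2$ are independent Wiener processes, and $\tilde N$ is an independent compensated Poisson measure with intensity $dt\,\nu(d\eta)$. The atoms of the Poisson measure are the \textbf{anomalies}: an anomaly with mark $\eta$ multiplies $r_1$ by $1+h_1(\eta)$ and, at the same instant, $r_2$ by $1+h_2(\eta)$.

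Without anomalies this is the model of Fudenberg and Harris \cite{FH92}. The frequency is then a one-dimensional diffusion, and its scale function and speed measure can be computed. In the bistable case the fixation probability is a beta distribution function, and in the coexistence case the invariant measure is a beta law. Imhof \cite{I05} and Hofbauer and Imhof \cite{HI09} studied the Gaussian model with many strategies, and the latter paper characterizes the games having an invariant Dirichlet law.

With anomalies, the equation for the scale function becomes nonlocal. Vlasic \cite[Section 3]{V12} takes $h_1=h_2+\epsilon$ and expands this equation to second order in $\epsilon$. This replaces the process by a diffusion and estimates the fixation probability by another beta distribution function.

Later work treats related models with jumps. For $\Lambda$-Wright--Fisher processes with frequency-dependent selection and environmental shocks, Cordero, Hummel and V\'echambre \cite{CHV} classify the boundary behavior by the signs of two growth rates. They represent the fixation probability through the stationary law of a Siegmund dual, which they describe by a renewal formula, and they prove exponential bounds on the speed of fixation. V\'echambre \cite{Ve23} gives a recursively defined series for the fixation probability of a Wright--Fisher diffusion in a L\'evy environment. Ferragu, Marguet and Smadi \cite{FMS} classify two-species Lotka--Volterra competition with catastrophes and compute time averages. Thus it is well understood that growth rates of rare types decide which regime occurs. We have not found, for Equation \eqref{model} with jumps, an exact formula for the fixation probability, the invariant measure, or the rate of convergence.

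Our question is suggested by the beta law, which is the law of $G_1/(G_1+G_2)$ for \emph{independent} gamma variables. The two subpopulations in Equation \eqref{model} are far from independent, since they play against each other and suffer the same anomalies. Is the independence hidden in the beta law an accident of the Gaussian calculation, or can the dynamic itself be split into two independent parts, anomalies included?

We show that it can. Let $\xi_i$ be the L\'evy process followed by the logarithm of the frequency of $S_i$ while $S_i$ is infinitely rare, and call its mean $m_i$ the invasion rate. Take $\xi_1$ and $\xi_2$ independent. Under Assumption \ref{ass} below, Theorem \ref{decouple} constructs the whole frequency process from $\xi_1$ and $\xi_2$ by integration and inversion. If $m_1,m_2<0$, it follows that $S_1$ takes over from the initial frequency $y$ with probability
$$
P\left(y\int_0^\infty e^{\xi_1(t)}dt>(1-y)\int_0^\infty e^{\xi_2(t)}dt\right)
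$$
(Theorem \ref{fix}). If $m_1,m_2>0$, there is a similar formula for the invariant measure (Theorem \ref{inv}). Theorem \ref{recover} shows that, for $m_1,m_2<0$, the fixation probability determines the dynamic up to the unit of time. In particular it is a beta distribution function only when the frequency has no jumps. Finally, when Gaussian noise is present and $m_1m_2>0$, Theorem \ref{rate} gives the exact exponential rate of fixation or convergence. All of our results concern two strategies, and we do not study the long-run behavior on the borderline $\min\{m_1,m_2\}=0$.

The method has several predecessors. The independent parts are the self-similar processes of Lamperti \cite{L72}. Without jumps they are multiples of squared Bessel processes, and Theorem \ref{decouple} is then a time change of the Bessel--Jacobi relation of Warren and Yor \cite{WY98}. Deciding a competition by comparing independent lifetimes is the idea of Rubin's construction for urns \cite{D90}; see also Kingman and Volkov \cite{KV03}. Running several processes on separate random clocks is due to Kurtz \cite{K80}. What makes these ideas apply here is that the common noise can be divided between two clocks whose speeds add up to one, and that for linear fitness the equation for the clocks is separable.

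\section{Deriving the Two Invasion Processes}
Define
$$
\sigma^2:=\sigma_1^2+\sigma_2^2,\qquad \ell(\eta):=\log\frac{1+h_1(\eta)}{1+h_2(\eta)},
$$
and let $\Pi$ be the image under $\ell$ of the restriction of $\nu$ to $\{\ell\neq0\}$. The following assumption is in force throughout.

\begin{ass}\label{ass}
The measure $\nu$ is finite, each $h_i$ is a bounded Borel function with $\inf h_i>-1$, and either $\sigma>0$ or $\Pi\neq0$.
\end{ass}

The first two conditions are those of \cite{V12}, without differentiability, and they make $\ell$ bounded. The last one only excludes a deterministic frequency.

Set $X(t):=\log\big(s_1(t)/s_2(t)\big)$. It\^o's lemma applied to $\log r_1$ and $\log r_2$ gives
\begin{equation}\label{logit}
X(t)=X(0)+\int_0^tF\big(X(v)\big)\,dv+L(t),\qquad F(x):=\frac{m_1-m_2e^x}{1+e^x},
\end{equation}
so that $F(X)=m_1s_2-m_2s_1$. Here
$$
L(t):=\sigma_1W_1(t)-\sigma_2W_2(t)+\int_0^t\!\!\int_{\R}\ell(\eta)\,\tilde N(dv,d\eta),
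$$
and the \textbf{invasion rates} are
\begin{equation}\label{rates}
m_1:=a_{12}-a_{22}+c,\qquad m_2:=a_{21}-a_{11}-c,\qquad c:=\frac{\sigma_2^2-\sigma_1^2}{2}+\int_{\R}(\ell-h_1+h_2)\,d\nu .
\end{equation}
The function $F$ is bounded and Lipschitz, so Equation \eqref{logit} has exactly one solution for every c\`adl\`ag path $L$. We regard $(m_1,m_2,\sigma^2,\Pi)$ as the data of the dynamic. Any values of $m_1$ and $m_2$ can be combined with any admissible noise by a choice of $A$. We write $P_y$ when $s_1(0)=y\in(0,1)$ and $P^x$ when $X(0)=x\in\R$, and we put $y_1:=y$ and $y_2:=1-y$.

The noise $L$ is a centered L\'evy process with $\E\big[e^{zL(t)}\big]=e^{t\psi(z)}$ for all $z\in\mathbb{C}$, where
$$
\psi(z):=\frac{\sigma^2z^2}{2}+\int_{\R}\big(e^{z\ell}-1-z\ell\big)\,d\nu .
$$
Let $L_1$ and $L_2$ be \emph{independent} copies of $L$. The \textbf{invasion processes} are
$$
\xi_1(t):=m_1t+L_1(t),\qquad \xi_2(t):=m_2t-L_2(t).
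$$
Their Laplace exponents are $\psi_1(z):=m_1z+\psi(z)$ and $\psi_2(z):=m_2z+\psi(-z)$, and their exponential functionals are
$$
I_i:=\int_0^\infty e^{\xi_i(t)}\,dt .
$$

We use two known facts about a L\'evy process $\xi$ with finite mean. The integral $\int_0^\infty e^{\xi(t)}dt$ is almost surely finite if the mean is negative, and almost surely infinite otherwise \cite[Theorem 1]{BY05}. When it is finite and $\xi$ is not deterministic, its law has no atoms \cite{BLM08}. We also note that, by Jensen's inequality,
\begin{equation}\label{negmom}
\E\left[\Big(\int_0^\infty e^{\xi(t)}dt\Big)^{-\gamma}\right]\leq\int_0^1\E\big[e^{-\gamma\xi(t)}\big]dt<\infty,\qquad\gamma>0,
\end{equation}
whenever $\xi$ has bounded jumps.

\section{Decoupling the Subpopulations}
Fix $y\in(0,1)$. For $i=1,2$ define
$$
B_i(v):=y_i\int_0^ve^{\xi_i(t)}dt,\qquad\zeta_i:=y_iI_i\in(0,\infty].
$$
Let $H_i:[0,\zeta_i)\to[0,\infty)$ be the inverse of $B_i$, and set
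$$
R_i(\tau):=y_i\exp\big\{\xi_i\big(H_i(\tau)\big)\big\},\qquad 0\leq\tau<\zeta_i .
$$
This is Lamperti's self-similar Markov process of index one, started at $y_i$ and with lifetime $\zeta_i$. The processes $R_1$ and $R_2$ are independent, and $H_i(\tau)=\int_0^\tau dv/R_i(v)$.

The sum $H_1+H_2$ is an increasing homeomorphism of $[0,\zeta_1\wedge\zeta_2)$ onto $[0,\infty)$. Let $\rho$ be its inverse, and define the two clocks $T_i(t):=H_i\big(\rho(t)\big)$. They are characterized by
\begin{equation}\label{clocks}
T_1(t)+T_2(t)=t,\qquad B_1\big(T_1(t)\big)=B_2\big(T_2(t)\big)=\rho(t).
\end{equation}
Write $\mathbf{T}=(T_1,T_2)$, and let $\mathcal{G}_t$ be generated by $T_i(t')$ and $\xi_i\big(T_i(t')\big)$ for $t'\leq t$ and $i=1,2$. For $\mathbf{v}=(v_1,v_2)$, let $\mathcal{F}_{\mathbf{v}}$ be generated by $\xi_1$ on $[0,v_1]$ and $\xi_2$ on $[0,v_2]$. We first check a strong Markov property at the pair of clocks.

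\begin{lem}\label{markov}
For each $t\geq0$ we have $\mathcal{G}_t\subset\mathcal{F}_{(t,t)}$. The pair of processes
$$
\xi_i'(v):=\xi_i\big(T_i(t)+v\big)-\xi_i\big(T_i(t)\big),\qquad i=1,2,
$$
is independent of $\mathcal{G}_t$ and has the law of $(\xi_1,\xi_2)$. The same holds when the construction is applied to any two independent L\'evy processes.
\end{lem}
\begin{proof}
Put $\tau_{\mathbf{v}}:=B_1(v_1)\wedge B_2(v_2)$. On $[0,\tau_{\mathbf{v}}]$ the functions $H_i$ and $R_i$ are $\mathcal{F}_{\mathbf{v}}$-measurable. With the coordinatewise order,
$$
\{\mathbf{T}(t)\leq\mathbf{v}\}=\{\rho(t)\leq\tau_{\mathbf{v}}\}=\{H_1(\tau_{\mathbf{v}})+H_2(\tau_{\mathbf{v}})\geq t\}.
$$
Hence $G\cap\{\mathbf{T}(t)\leq\mathbf{v}\}\in\mathcal{F}_{\mathbf{v}}$ for every $G\in\mathcal{G}_t$. The choice $\mathbf{v}=(t,t)$ gives the first claim.

Round both coordinates of $\mathbf{T}(t)$ up to multiples of $2^{-n}$, and call the result $\mathbf{T}^n$. Then $G\cap\{\mathbf{T}^n=\mathbf{v}\}\in\mathcal{F}_{\mathbf{v}}$, and the increments of $(\xi_1,\xi_2)$ after $\mathbf{v}$ are independent of $\mathcal{F}_{\mathbf{v}}$. Summing over the countably many values of $\mathbf{v}$ shows that the pair shifted by $\mathbf{T}^n$ is independent of $\mathcal{G}_t$ and has the law of $(\xi_1,\xi_2)$. By right-continuity its values converge almost surely to those of $(\xi_1',\xi_2')$ as $n\to\infty$.
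\end{proof}

For $z_1,z_2\in\mathbb{C}$ define
$$
M(\mathbf{v}):=\prod_{i=1}^2\exp\big\{z_i\xi_i(v_i)-v_i\psi_i(z_i)\big\},
$$
which is integrable with mean one. If $t\leq t'$, then $M(t',t')=M\big(\mathbf{T}(t)\big)\,M'\big(t'-T_1(t),t'-T_2(t)\big)$, where $M'$ is built in the same way from $(\xi_1',\xi_2')$. Lemma \ref{markov} therefore gives
\begin{equation}\label{optional}
\E\big[M(t',t')\,\big|\,\mathcal{G}_t\big]=M\big(\mathbf{T}(t)\big),\qquad t\leq t'.
\end{equation}
In particular $M\big(\mathbf{T}(t)\big)$ is a $(\mathcal{G}_t)$-martingale.

\begin{thm}\label{decouple}
For every $2\times2$ payoff matrix and every $y\in(0,1)$, the process
\begin{equation}\label{solution}
s_i(t):=\frac{R_i\big(\rho(t)\big)}{R_1\big(\rho(t)\big)+R_2\big(\rho(t)\big)},\qquad t\geq0,\quad i=1,2,
\end{equation}
has the law of the frequency process of Equation \eqref{model} started at $(y,1-y)$.
\end{thm}
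\begin{proof}
The functions $H_i$ and $\rho$ are locally bi-Lipschitz, so the chain rule applies almost everywhere. Evaluating the $R_i$ at $\rho(t)$, we find
$$
T_1'(t)=\frac{1/R_1}{1/R_1+1/R_2}=s_2(t),\qquad T_2'(t)=s_1(t).
$$
Set $\bar L(t):=L_1\big(T_1(t)\big)+L_2\big(T_2(t)\big)$. The logarithmic ratio of the process \eqref{solution} is
$$
X(t)=\log\frac{y_1}{y_2}+\xi_1\big(T_1(t)\big)-\xi_2\big(T_2(t)\big)=X(0)+\int_0^t\big(m_1s_2(v)-m_2s_1(v)\big)dv+\bar L(t).
$$
Thus $X$ solves Equation \eqref{logit} driven by the c\`adl\`ag process $\bar L$.

Now take $z$ imaginary and $(z_1,z_2)=(z,-z)$. Since $T_1(t)+T_2(t)=t$,
$$
M\big(\mathbf{T}(t)\big)=\exp\big\{z\bar L(t)-t\psi(z)\big\}.
$$
The martingale property says that $\E\big[e^{z(\bar L(t')-\bar L(t))}\,\big|\,\mathcal{G}_t\big]=e^{(t'-t)\psi(z)}$ for $t\leq t'$. Hence $\bar L$ is a L\'evy process with the law of $L$, and pathwise uniqueness for Equation \eqref{logit} completes the proof.
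\end{proof}

\begin{re}
The $R_i$ are not the sizes $r_i$, and only the frequencies agree in law. In the construction each anomaly is charged to just one strategy: to $S_1$ with probability $s_2$, and to $S_2$ with probability $s_1$. The ratio of the sizes makes the same jump in either case.
\end{re}

\section{The Exact Probability of Fixation}
Let $u(y):=P_y\big(\lim_{t\to\infty}s_1(t)=1\big)$. In the decoupled picture, the winner is the strategy with the longer lifetime.

\begin{thm}\label{fix}
Let $y\in(0,1)$.
\begin{enumerate}[(i)]
\item If $m_2<0\leq m_1$, then $s_1(t)\to1$ almost surely. If $m_1<0\leq m_2$, then $s_1(t)\to0$ almost surely.
\item If $m_1,m_2<0$, then $s_1(t)$ converges almost surely to $0$ or $1$, and
\begin{equation}\label{fixformula}
u(y)=P\big(yI_1>(1-y)I_2\big)=P(\Theta\leq y),\qquad\Theta:=\frac{I_2}{I_1+I_2},
\end{equation}
where $I_1$ and $I_2$ are independent.
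\end{enumerate}
\end{thm}
\begin{proof}
Use the version \eqref{solution}, and consider the event $\{\zeta_2<\zeta_1\}$. It can have positive probability only if $m_2<0$, in which case $\xi_2(t)\to-\infty$. On this event $T_1(t)$ increases to $H_1(\zeta_2)<\infty$, so $T_2(t)\to\infty$. Hence $R_1\big(\rho(t)\big)$ has a positive limit while $R_2\big(\rho(t)\big)\to0$, and $s_1(t)\to1$. In the same way $s_1(t)\to0$ on $\{\zeta_1<\zeta_2\}$.

In case (i) exactly one lifetime is finite. In case (ii) the lifetimes are finite, independent and atomless, so they are almost surely different.
\end{proof}

When $\Pi=0$, Dufresne's identity \cite{Du90} says that $2/(\sigma^2I_i)$ has the gamma law with shape $2|m_i|/\sigma^2$. Then $\Theta$ has the beta law with these two parameters, and we recover the result of Fudenberg and Harris. Each gamma variable is thus a reciprocal lifetime, up to a constant factor.

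When $h_1=h_2+\epsilon$, the integral in Equation \eqref{rates} equals
$$
\epsilon\left(\int_{\R}\frac{d\nu}{1+h_2}-\nu(\R)\right)-\frac{\epsilon^2}{2}\int_{\R}\frac{d\nu}{(1+h_2)^2}+O(\epsilon^3).
$$
So the inequalities in \cite[Theorem 3.1]{V12} are the second-order approximations of the conditions $m_i\gtrless0$. In that setting all the jumps of the frequency have the same direction. For such jumps, of any size, Equation \eqref{fixformula} becomes an explicit product.

\begin{cor}\label{product}
Suppose that $m_1,m_2<0$, $\sigma>0$ and $h_1\geq h_2$. Let $\theta$ be the positive zero of $\psi_2$, and put $\phi_1(z):=\psi_1(-z)/z$ and $\phi_2(z):=\psi_2(z)/(z-\theta)$, extended by continuity. Then for imaginary $z$,
$$
\int_0^1\Big(\frac{y}{1-y}\Big)^zdu(y)=\frac{\Gamma(1+z)\Gamma(\theta-z)}{\Gamma(\theta)}\cdot\frac{\phi_1(0)}{\phi_1(z)}\prod_{k=1}^\infty\frac{\phi_1(k)\,\phi_2(k+z)}{\phi_1(k+z)\,\phi_2(k)} .
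$$
\end{cor}
\begin{proof}
We use the following result of Patie and Savov \cite{PS18}. For a nonzero Bernstein function $\phi$, the function
$$
\mathcal{W}_\phi(1+z):=\lim_{n\to\infty}\phi(n)^z\prod_{k=1}^n\frac{\phi(k)}{\phi(k+z)},\qquad\operatorname{Re}z>-1,
$$
is analytic and has no zeros, and $\mathcal{W}_\phi(1+z)=\phi(z)\mathcal{W}_\phi(z)$ for $\operatorname{Re}z>0$. If a L\'evy process $Y$ drifts to $+\infty$ and has the Wiener--Hopf factorization $\log\E\big[e^{zY(1)}\big]=-\phi_+(-z)\phi_-(z)$, then
$$
\E\left[\Big(\int_0^\infty e^{-Y(t)}dt\Big)^z\right]=\phi_-(0)\,\frac{\Gamma(1+z)\,\mathcal{W}_{\phi_-}(-z)}{\mathcal{W}_{\phi_+}(1+z)},\qquad-1<\operatorname{Re}z<0 .
$$

Since $\ell\geq0$, neither $-\xi_1$ nor $\xi_2$ has positive jumps, and their factorizations are explicit \cite[Chapter VII]{B96}. For $Y=-\xi_1$ we have $\phi_+(z)=z$ and $\phi_-=\phi_1$. For $Y=-\xi_2$ we have $\phi_+=\phi_2$ and $\phi_-(z)=z+\theta$. The functions $\mathcal{W}$ attached to $z$ and to $z+\theta$ are $\Gamma(z)$ and $\Gamma(z+\theta)/\Gamma(1+\theta)$. Passing to the imaginary axis by continuity yields
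$$
\E\big[I_1^{-z}\big]=\frac{\phi_1(0)}{\phi_1(z)}\,\mathcal{W}_{\phi_1}(1+z),\qquad\E\big[I_2^z\big]=\frac{\Gamma(1+z)\Gamma(\theta-z)}{\Gamma(\theta)\,\mathcal{W}_{\phi_2}(1+z)} .
$$
The integral in the statement is the product of these two expectations. Finally $\phi_1(n)/\phi_2(n)\to1$, because both terms are asymptotic to $\sigma^2n/2$.
\end{proof}

\section{Coexistence and the Invariant Measure}
Define the \textbf{reversed dynamic} $\hat X$, with frequencies $\hat s_i$, by replacing $(m_1,m_2,L)$ with $(-m_1,-m_2,-L)$ in Equation \eqref{logit}. It belongs to the same class of models, and its invasion processes are $-\xi_1$ and $-\xi_2$. The next lemma is the form that Siegmund duality \cite{S76} takes here. That duality is also the link between fixation and stationarity in \cite{CHV}.

\begin{lem}\label{dual}
For fixed $t$, the random map $\Phi_t:X(0)\mapsto X(t)$ is an increasing homeomorphism of $\R$, and $\Phi_t^{-1}(x)$ has the law of $\hat X(t)$ started at $x$. Consequently
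\begin{equation}\label{siegmund}
P_y\big(s_1(t)\leq w\big)=P_w\big(\hat s_1(t)\geq y\big),\qquad y,w\in(0,1).
\end{equation}
\end{lem}
\begin{proof}
The difference of two solutions with the same noise solves a linear differential equation with a bounded coefficient. Hence $\Phi_t$ is increasing and bi-Lipschitz. The process $L^*(v):=L(t)-L\big((t-v)-\big)$, $0\leq v\leq t$, has the law of $L$, where a left limit at $0$ means the value at $0$. The process $X^*(v):=X\big((t-v)-\big)$ satisfies
$$
X^*(v)=X(t)-\int_0^vF\big(X^*(v')\big)\,dv'-L^*(v),\qquad X^*(t)=X(0).
$$
So $\Phi_t^{-1}$ is the solution map of the reversed dynamic driven by $L^*$. Equation \eqref{siegmund} follows because $\Phi_t(x)\leq x'$ is equivalent to $\Phi_t^{-1}(x')\geq x$.
\end{proof}

\begin{thm}\label{inv}
Suppose that $m_1,m_2>0$, and define the independent variables
$$
U_i:=\left(\int_0^\infty e^{-\xi_i(t)}dt\right)^{-1}.
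$$
Then the law $\pi$ of $U_1/(U_1+U_2)$ is the unique invariant probability measure of $s_1(t)$ on $(0,1)$, and $s_1(t)$ converges in law to $\pi$ from every $y\in(0,1)$. The distribution function of $\pi$ is the fixation probability $\hat u$ of the reversed dynamic.
\end{thm}
\begin{proof}
The reversed dynamic has negative invasion rates, and its exponential functionals are $1/U_1$ and $1/U_2$. By Theorem \ref{fix}, the right side of Equation \eqref{siegmund} converges to
$$
\hat u(w)=P\left(\frac{1/U_2}{1/U_1+1/U_2}\leq w\right)=P\left(\frac{U_1}{U_1+U_2}\leq w\right).
$$
This proves the convergence. Since $\Phi_t$ is continuous, the transition semigroup preserves bounded continuous functions, so the limit $\pi$ is invariant. Convergence from every initial point gives uniqueness.
\end{proof}

The variable $U_i$ has an ecological meaning. A single population with logistic growth $d\log Z=d\xi_i-Z\,dt$ satisfies
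$$
\frac{1}{Z(t)}=\frac{e^{-\xi_i(t)}}{Z(0)}+\int_0^te^{\xi_i(v)-\xi_i(t)}dv,
$$
and reversing time shows that $Z(t)$ converges in law to $U_i$. At equilibrium, then, the frequencies are distributed as if the two strategies lived apart, each limited only by its own numbers and each exposed to its own independent anomalies.

\section{Recovering the Anomalies from the Fixation Probability}
In this section $m_1,m_2<0$. Put
$$
b:=-(m_1+m_2)>0,\qquad p:=|m_1|/b .
$$
The drift is $F=m_1+bs_1=-m_2-bs_2$, so $p$ is its unstable rest point. Regard $s_1=e^x/(1+e^x)$ and $s_2=1-s_1$ as functions of $x$. The generator $\hat{\mathcal{A}}$ of $\hat X$ multiplies $e^{zx}$ by $\psi(-z)-zF(x)$, that is,
\begin{equation}\label{gen}
\hat{\mathcal{A}}e^{zx}=\big(\psi_1(-z)-bzs_1\big)e^{zx}=\big(\psi_2(z)+bzs_2\big)e^{zx}.
\end{equation}

\begin{thm}\label{recover}
Suppose that $m_1,m_2<0$.
\begin{enumerate}[(i)]
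\item Two such dynamics have the same function $u$ if and only if their data $(m_1,m_2,\sigma^2,\Pi)$ are positive multiples of each other. In particular, $u$ is a beta distribution function if and only if $h_1=h_2$ holds $\nu$-almost everywhere.
\item Whatever the noise, $\int_0^1u(y)\,dy=1-p$, and
$$
\max\Big\{0,\,1-\frac{p}{y}\Big\}\leq u(y)\leq\min\Big\{1,\,\frac{1-p}{1-y}\Big\}.
$$
For fixed $m_1$, $m_2$ and $y$, these bounds are the infimum and supremum of $u(y)$ over all noises allowed by Assumption \ref{ass}.
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem \ref{inv}, the law of $\Theta$ is invariant for the reversed dynamic. Integrating Equation \eqref{gen} against it gives, for imaginary $z$,
\begin{equation}\label{invert}
\psi_1(-z)\int_0^1\Big(\frac{y}{1-y}\Big)^zdu(y)=bz\int_0^1y\Big(\frac{y}{1-y}\Big)^zdu(y).
\end{equation}
The integral on the left is nonzero for $z$ near $0$, so $u$ determines the entire function $\psi_1/b$. By uniqueness in the L\'evy--Khintchine formula, $u$ determines $m_1/b$, $\sigma^2/b$ and $\Pi/b$, and hence also $m_2/b=-1-m_1/b$. Conversely, multiplying the data by a positive constant only changes the unit of time. Every beta law arises from data with $\Pi=0$, so (i) follows.

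Dividing Equation \eqref{invert} by $z$ and letting $z\to0$ gives $\E[\Theta]=p$, which is the integral identity. The two bounds are Markov's inequality for $\Theta$ and for $1-\Theta$.

To see that the lower bound is sharp, fix $q$ with $\max\{p,y\}<q<1$. Take $\sigma=0$, $\ell\equiv k>0$ and $\nu(\R)=b(q-p)/k$. For independent Poisson processes $N_1$ and $N_2$ of this rate,
$$
\xi_1(t)=-bqt+kN_1(t),\qquad\xi_2(t)=-b(1-q)t-kN_2(t).
$$
With $\bar\xi:=\sup_t\xi_1(t)$ we have $I_1\geq e^{\bar\xi}/(bq)$ and $I_2\leq1/\big(b(1-q)\big)$. Therefore
$$
\frac{\Theta}{1-\Theta}\leq\frac{q}{1-q}\,e^{-\bar\xi}.
$$
By scaling, the law of $\bar\xi/k$ does not depend on $k$. The probability of ruin from zero capital in a compound Poisson risk model is the mean claim amount per unit time divided by the premium rate \cite[Chapter IV]{AA10}, so $P(\bar\xi>0)=1-p/q$.

It follows that any weak limit of the law of $\Theta$ as $k\to\infty$ is carried by $[0,q]$, has mass at least $1-p/q$ at $0$, and has mean $p$. The only such law is $(1-p/q)\delta_0+(p/q)\delta_q$. Hence $u(y)\to1-p/q$, and we let $q$ decrease to $\max\{p,y\}$. Exchanging the strategies shows that the upper bound is sharp.
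\end{proof}

To illustrate the theorem, suppose that $p<1/2$, so that $S_1$ has the larger basin under the drift, and start from equal frequencies. With Gaussian noise alone, $\Theta$ has a beta law with median below $1/2$, and $S_1$ is always the more likely winner. With anomalies and the same invasion rates, its chance can be arbitrarily close to $1-2p$. For $p=0.49$ this is two percent.

\section{Exact Rates of Fixation and of Convergence}
We now assume $\sigma>0$ and ask how quickly the long run is reached. For probability measures on $(0,1)$, let $d_W$ be the Wasserstein distance, that is, the $L^1$ distance between distribution functions. By a compact interval we always mean one of positive length.

\begin{thm}\label{rate}
Suppose that $\sigma>0$, and let $K\subset(0,1)$ be a compact interval.
\begin{enumerate}[(i)]
\item If $m_1,m_2<0$, then, uniformly for $y$ in compact subsets of $(0,1)$,
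$$
\lim_{t\to\infty}-\frac1t\log P_y\big(s_1(t)\in K\big)=\lambda^*:=\max_{\substack{\alpha,\beta\geq0\\ \alpha+\beta\leq1}}\min\big\{-\psi_1(\alpha),\,-\psi_2(\beta)\big\}>0 .
$$
\item If $m_1,m_2>0$, then
$$
\lim_{t\to\infty}-\frac1t\log\,\sup_{y\in K}d_W\Big(P_y\big(s_1(t)\in\cdot\,\big),\pi\Big)=\max_{\substack{\alpha,\beta\geq0\\ \alpha+\beta\leq1}}\min\big\{-\psi_1(-\alpha),\,-\psi_2(-\beta)\big\}>0 .
$$
\end{enumerate}
\end{thm}

The proof needs two preliminary results. The first shows that an exponent exists. It combines subadditivity with coupling by change of measure, in the manner of \cite{ATW06}.

\begin{lem}\label{exponent}
If $\sigma>0$, there is a number $\Lambda\in[0,\infty)$ such that, for every compact interval $J\subset\R$,
$$
-\frac1t\log P^x\big(X(t)\in J\big)\longrightarrow\Lambda
$$
locally uniformly in $x$. Moreover $a_J(t):=\inf_{x\in J}P^x\big(X(t)\in J\big)$ satisfies $a_J(t)\leq e^{-\Lambda t}$ for all $t>0$.
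\end{lem}
\begin{proof}
Removing the bounded drift by Girsanov's theorem, and applying the Cauchy--Schwarz inequality, gives
$$
P\big(x+L(t)\in J\big)^2\leq e^{t\|F\|_\infty^2/\sigma^2}\,P^x\big(X(t)\in J\big).
$$
By restricting to the event that there is no jump, we see that
\begin{equation}\label{positive}
P^x\big(X(t)\in J\big)\ \text{ is bounded away from zero for $(t,x)$ in compact subsets of }(0,\infty)\times\R .
\end{equation}

Next let $x$ and $x'$ lie in a fixed compact set, let $X$ start at $x'$, and put $Y(v):=X(v)+(1-v)(x-x')$ for $0\leq v\leq1$. Then $Y(0)=x$ and $Y(1)=X(1)$, and $Y$ solves Equation \eqref{logit} with the additional bounded drift $F(X)-F(Y)-(x-x')$. The Girsanov density that removes this drift has moments of every order, each bounded uniformly in $x$ and $x'$. By H\"older's inequality, for each $q>1$ there is a constant $C$ such that
\begin{equation}\label{harnack}
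\E^x\big[g\big(X(1)\big)\big]\leq C\,\E^{x'}\big[g\big(X(1)\big)\big]^{1/q}\qquad\text{for all Borel }g:\R\to[0,1].
\end{equation}

The Markov property gives $a_J(t+t')\geq a_J(t)\,a_J(t')$. By \eqref{positive} and Fekete's lemma, $-t^{-1}\log a_J(t)$ converges to its infimum $\Lambda_J\in[0,\infty)$. For $x$ in a compact set and $t>1$, statements \eqref{positive} and \eqref{harnack} and the Markov property give
$$
C^{-1}a_J(t-1)\leq P^x\big(X(t)\in J\big)\leq C\,a_J(t)^{1/q}.
$$
Since $q>1$ is arbitrary, the locally uniform limit is $\Lambda_J$. Finally, for any two compact intervals, \eqref{positive} gives $P^x\big(X(t+1)\in J\big)\geq C^{-1}P^x\big(X(t)\in J'\big)$. Hence $\Lambda_J$ does not depend on $J$.
\end{proof}

For $m_1,m_2<0$ it is convenient to describe $\lambda^*$ differently. Each $\psi_i$ is strictly convex on $\R$, has negative slope at $0$, and tends to $+\infty$ at both ends. Put $\kappa_i:=-\min_{\R}\psi_i>0$ and $\kappa:=\min\{\kappa_1,\kappa_2\}$. For $0<\lambda\leq\kappa$, let $\alpha(\lambda)$ and $\beta(\lambda)$ be the smallest positive solutions of
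$$
\psi_1(\alpha)=-\lambda,\qquad\psi_2(\beta)=-\lambda .
$$
These are continuous and strictly increasing in $\lambda$, and tend to $0$ with $\lambda$. Then $\lambda^*$ is the largest $\lambda\leq\kappa$ for which $\alpha(\lambda)+\beta(\lambda)\leq1$. In particular $\lambda^*>0$, and
\begin{equation}\label{cases}
\lambda^*=\kappa\qquad\text{or}\qquad\alpha(\lambda^*)+\beta(\lambda^*)=1 .
\end{equation}

The second preliminary result is where the decoupling enters. Both strategies can remain common for a long time only if the lifetimes $\zeta_1$ and $\zeta_2$ nearly coincide. The constraint on $\alpha+\beta$ comes from the fact that $|\zeta_1-\zeta_2|^{-\gamma}$ is integrable in the initial state exactly when $\gamma<1$.

\begin{prop}\label{upper}
Suppose that $\sigma>0$, $m_1,m_2<0$ and $0<\lambda<\lambda^*$. With $\alpha=\alpha(\lambda)$ and $\beta=\beta(\lambda)$,
$$
\int_0^1\E_y\big[s_1(t)^\alpha s_2(t)^\beta\big]\,dy\leq\frac{2}{1-\alpha-\beta}\,e^{-\lambda t},\qquad t\geq0 .
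$$
\end{prop}
\begin{proof}
Put $\gamma:=\alpha+\beta<1$. Let $Q$ be the law under which $\xi_1$ and $\xi_2$ are independent L\'evy processes with exponents $\psi_1(\alpha+\cdot)+\lambda$ and $\psi_2(\beta+\cdot)+\lambda$. Their means $\psi_1'(\alpha)$ and $\psi_2'(\beta)$ are negative, because $\lambda<\kappa$. So $I_1$ and $I_2$ are finite under $Q$, and by \eqref{negmom}
$$
0<c_0:=\E_Q\big[(I_1+I_2)^{-\gamma}\big]<\infty .
$$

Abbreviate $R_i:=R_i\big(\rho(t)\big)$. On $\mathcal{F}_{(t,t)}$ the density of $Q$ is $M(t,t)$ with $(z_1,z_2)=(\alpha,\beta)$. By Equations \eqref{optional} and \eqref{clocks}, its density on $\mathcal{G}_t$ is $e^{\lambda t}(R_1/y_1)^\alpha(R_2/y_2)^\beta$. Theorem \ref{decouple} then gives
\begin{equation}\label{tilt}
e^{\lambda t}\,\E_y\big[s_1(t)^\alpha s_2(t)^\beta\big]=y_1^\alpha y_2^\beta\,\E_Q\big[(R_1+R_2)^{-\gamma}\big]\leq\E_Q\big[(R_1+R_2)^{-\gamma}\big].
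\end{equation}

Let $I_i'$ be the exponential functional of the shifted process $\xi_i'$ of Lemma \ref{markov}. Then $\zeta_i=\rho(t)+R_iI_i'$, so
$$
|\zeta_1-\zeta_2|\leq(R_1+R_2)(I_1'+I_2').
$$
Lemma \ref{markov}, applied under $Q$, yields
$$
c_0\,\E_Q\big[(R_1+R_2)^{-\gamma}\big]\leq\E_Q\big[|\zeta_1-\zeta_2|^{-\gamma}\big].
$$
On the other hand, $\zeta_1-\zeta_2=(I_1+I_2)(y-\Theta)$, and none of $I_1$, $I_2$, $\Theta$ depends on $y$. Hence
$$
\int_0^1\E_Q\big[|\zeta_1-\zeta_2|^{-\gamma}\big]dy=\E_Q\left[(I_1+I_2)^{-\gamma}\int_0^1|y-\Theta|^{-\gamma}dy\right]\leq\frac{2c_0}{1-\gamma}.
$$
Integrating Equation \eqref{tilt} over $y$ and cancelling $c_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
For (i) we must show that $\Lambda=\lambda^*$. The function $s_1^\alpha s_2^\beta$ is bounded away from zero on $K$. So Proposition \ref{upper} and the local uniformity in Lemma \ref{exponent} give $\Lambda\geq\lambda$ for every $\lambda<\lambda^*$. Thus $\Lambda\geq\lambda^*$.

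\smallskip
We next show that $\Lambda\leq\kappa$. Fix $t,d>0$, and take $J_n:=[-n-d,-n+d]$. The process $\xi(v):=m_1v+L(v)$ has the law of $\xi_1$, and $X(t)-X(0)=\xi(t)+b\int_0^ts_1(v)\,dv$. Since $s_1\leq\min\{1,e^X\}$, for every starting point in $J_n$ we have
$$
0\leq b\int_0^ts_1(v)\,dv\leq\epsilon_n:=bt\exp\Big\{-n+d+bt+\sup_{v\leq t}\xi(v)\Big\},
$$
and $\epsilon_n\to0$ almost surely. From the left half of $J_n$, the process ends in $J_n$ if $0<\xi(t)<d-\epsilon_n$. From the right half, it does so if $-d<\xi(t)<-\epsilon_n$. Using $a_{J_n}(t)\leq e^{-\Lambda t}$, and letting $n\to\infty$ and then $d\to\infty$, we obtain
$$
e^{-\Lambda t}\geq\min\Big\{P\big(\xi_1(t)>0\big),\,P\big(\xi_1(t)<0\big)\Big\}.
$$
As $t\to\infty$ the second probability tends to one. By Cram\'er's theorem the first is $e^{-(\kappa_1+o(1))t}$, since the Legendre transform of $\psi_1$ is finite and continuous and equals $\kappa_1$ at $0$. Hence $\Lambda\leq\kappa_1$, and by symmetry $\Lambda\leq\kappa_2$.

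\smallskip
Suppose now, for a contradiction, that $\Lambda>\lambda^*$. Then $\lambda^*<\kappa$, so by \eqref{cases} the roots $\alpha=\alpha(\lambda^*)$ and $\beta=\beta(\lambda^*)$ satisfy $\alpha+\beta=1$. This means that $e^{\beta x}s_2=e^{-\alpha x}s_1$. For the increasing function
$$
f(x):=\frac{e^{\beta x}}{\beta}-\frac{e^{-\alpha x}}{\alpha},
$$
Equation \eqref{gen} therefore gives
$$
\hat{\mathcal{A}}f=-\lambda^*f+b\big(e^{\beta x}s_2-e^{-\alpha x}s_1\big)=-\lambda^*f .
$$
The drift is bounded and $\sup_{v\leq t}|L(v)|$ has all exponential moments, so It\^o's lemma yields $\E^x\big[f\big(\hat X(t)\big)\big]=e^{-\lambda^*t}f(x)$. By Lemma \ref{dual} and Fubini's theorem, for every compact interval $J=[x_1,x_2]$,
\begin{equation}\label{eigen}
\int_{\R}f'(x)\,P^x\big(X(t)\in J\big)\,dx=\E\Big[f\big(\Phi_t^{-1}(x_2)\big)-f\big(\Phi_t^{-1}(x_1)\big)\Big]=e^{-\lambda^*t}\big(f(x_2)-f(x_1)\big).
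\end{equation}

Choose $\lambda^*<\lambda''<\lambda'<\Lambda$, and put $\alpha':=\alpha(\lambda')>\alpha$, $\beta':=\beta(\lambda')>\beta$ and $V(x):=s_1^{\alpha'}s_2^{\beta'}$. Let $\mathcal{A}$ be the generator of $X$. Because the jumps are bounded, the continuous function $\mathcal{A}V/V$ tends to $\psi_1(\alpha')=-\lambda'$ at $-\infty$ and to $\psi_2(\beta')=-\lambda'$ at $+\infty$. So there is a compact interval $J$ outside of which $\mathcal{A}V\leq-\lambda''V$.

Let $\tau_J$ be the entrance time of $J$. Then $e^{\lambda''(t\wedge\tau_J)}V\big(X(t\wedge\tau_J)\big)$ is a supermartingale, and hence
$$
\E^x\big[e^{\lambda''\tau_J};\,\tau_J<\infty\big]\leq V(x)\big/\min_JV .
$$
Since $\lambda''<\Lambda$, Lemma \ref{exponent} gives $\sup_{x\in J}P^x\big(X(t)\in J\big)\leq Ce^{-\lambda''t}$ for all $t\geq0$. The strong Markov property at $\tau_J$ now gives
$$
P^x\big(X(t)\in J\big)\leq C'\,V(x)\,e^{-\lambda''t},\qquad x\in\R,\ t\geq0 .
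$$
But $f'V=(e^{\beta x}+e^{-\alpha x})V$ is integrable, because $\alpha'>\alpha$ and $\beta'>\beta$. So the left side of Equation \eqref{eigen} is $O(e^{-\lambda''t})$, a contradiction. This proves (i).

\smallskip
For (ii), let $\lambda^*$, $\alpha(\cdot)$ and $\beta(\cdot)$ refer to the reversed dynamic, whose exponents are $\psi_i(-\,\cdot)$. Thus $\lambda^*$ is the claimed limit. Fix $0<\lambda<\lambda^*$, and write $\alpha=\alpha(\lambda)$ and $\beta=\beta(\lambda)$. Since $\alpha<1$, splitting the integral $1/U_1$ at the integers gives
$$
\E\big[U_1^{-\alpha}\big]\leq\E\left[\Big(\int_0^1e^{-\xi_1(t)}dt\Big)^\alpha\right]\sum_{n\geq0}e^{-\lambda n}<\infty .
$$
Also $\E[U_2^\alpha]<\infty$ by \eqref{negmom}. Markov's inequality for $(U_2/U_1)^\alpha$ shows that $\hat u(v)\leq Cv^\alpha$, and similarly $1-\hat u(v)\leq C(1-v)^\beta$. It follows that
$$
\big|\mathbf{1}_{\{v\geq y\}}-\hat u(v)\big|\leq C_K\,v^\alpha(1-v)^\beta,\qquad v\in(0,1),\ y\in K .
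$$
The Markov property gives $\hat u(w)=\E_w\big[\hat u\big(\hat s_1(t)\big)\big]$. By Theorem \ref{inv}, Equation \eqref{siegmund} and Proposition \ref{upper}, for all $y\in K$,
$$
d_W\Big(P_y\big(s_1(t)\in\cdot\,\big),\pi\Big)=\int_0^1\Big|\E_w\Big[\mathbf{1}_{\{\hat s_1(t)\geq y\}}-\hat u\big(\hat s_1(t)\big)\Big]\Big|\,dw\leq\frac{2C_K}{1-\alpha-\beta}\,e^{-\lambda t}.
$$

In the other direction, write $K=[y',y'']$. By the triangle inequality and Equation \eqref{siegmund}, twice the supremum in (ii) is at least
$$
\int_0^1\Big(P_{y'}\big(s_1(t)\leq w\big)-P_{y''}\big(s_1(t)\leq w\big)\Big)dw=\int_0^1P_w\big(y'\leq\hat s_1(t)<y''\big)\,dw .
$$
By part (i) for the reversed dynamic, this is at least $e^{-(\lambda^*+o(1))t}$.
\end{proof}

The two alternatives in \eqref{cases} are two regimes. In the first, the rate is that at which a single declining invader loses its chance to recover. Rates of this form are familiar from reflected processes \cite{LMT96,Sa16}. In the second, both invasion processes matter, and the rate is found by solving the single equation $\psi_1(\alpha)=\psi_2(1-\alpha)$.

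For example, with no anomalies and $m_1=m_2=-m$, the rate is $m^2/(2\sigma^2)$ when $\sigma^2\geq2m$, and $m/2-\sigma^2/8$ when $\sigma^2\leq2m$. For general fixed $m_1,m_2<0$, as the noise vanishes in the sense that $\psi\to0$ on $[-1,1]$, the rate $\lambda^*$ tends to $bp(1-p)$. This is the eigenvalue of the deterministic replicator dynamic at its mixed equilibrium.

\end{document}
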